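\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Spectral Equations and Inference Times\\ of Diffusion Models on Imbalanced Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training of a random-features diffusion model is controlled by the spectrum of its feature covariance. For Gaussian-mixture data, Nicoletti, Ma, Ventura, Saglietti and Sarao Mannelli obtained equations for this spectrum and the diffusion time at which each class becomes inferable. Their derivation assumes Gaussian equivalence and uses the replica method. We give short, rigorous proofs of both statements, working directly with the nonlinear matrix. The spectral equations follow from one leave-one-out lemma, applied first to the samples and then to the columns of the weight matrix. The inference times follow from one Schur complement, which also gives their constant term. Gaussian equivalence of the spectrum comes out as a corollary.
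\end{abstract}

\section{Introduction}

When only the last layer of a score model is trained, gradient flow learns each eigendirection of the feature covariance $U$ at a rate set by its eigenvalue. For data with a single centered mode, this makes the losses computable \cite{GVM} and explains why generalization comes before memorization \cite{BUBM}.

Nicoletti et al.\ \cite{source} extended the picture to mixtures whose classes differ in variance, centroid and frequency. Their theory has two analytical conclusions. The first is that a class of frequency $N^{-a}$ in dimension $N$ becomes inferable at diffusion time $\frac{1-a}{2}\log N+O(1)$ \cite[Result 1]{source}. The second is a system of equations for the limiting spectrum of $U$ \cite[App.~H]{source}, whose edges define the training timescales.

The route to these conclusions is long and heuristic. The matrix is first replaced by a Gaussian surrogate. Its spectrum is then computed with replicas, using five families of order parameters, their conjugates and a replica-symmetric ansatz. We ask: \textit{Can both conclusions be read directly from $U$, with no surrogate and no replicas?}

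They can. Our contributions are:
\begin{itemize}
\item A proof of the inference times, including their constant term (Result~\ref{res:times}).
\item A proof of the spectral equations for any number of classes, with existence and uniqueness of the solution (Result~\ref{res:spec}). One argument covers extensive and subextensive centroids.
\end{itemize}
The proofs rest on two short lemmas, both proved here, and on the textbook facts listed in Appendix~\ref{app:not}. Appendix~\ref{app:rel} compares them with earlier work and credits the ideas they borrow.

\section{Problem Formulation}

At diffusion time $t>0$, a sample $x\in\R^N$ has become $x(t)=e^{-t}x+\sqrt{\Delta_t}\,\xi$, where $\Delta_t=1-e^{-2t}$ and $\xi\sim\mathcal N(0,I_N)$.

\paragraph{Score Parameterization.} The score is a trainable linear function of the features $\phi(Wx)$. The activation $\phi$ acts entrywise; in \cite{source} it is $\tanh$. The matrix $W\in\R^{P\times N}$ has rows $w_p$ and i.i.d.\ $\mathcal N(0,1/N)$ entries, so it absorbs the factor $1/\sqrt N$ of \cite{source}.

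\paragraph{Data Distribution.} There are $M$ independent samples in $C$ classes. Class $c$ consists of $b_cM$ samples $x_\nu\sim\mathcal N(m_c,\sigma_c^2I_N)$, $\nu\in I_c$. (If the labels are random, condition on them.) The number $C$ and the variances $\sigma_c^2>0$ are fixed, and $\|m_c\|^2=O(N)$. We write $\Gamma_c^2=e^{-2t}\sigma_c^2+\Delta_t$.

\paragraph{Training Dynamics.} Gradient flow on the score-matching loss is linear, and relaxes in training time $\tau$ as $e^{-2U\tau}$, where
\[
U=\frac1M\sum_{\nu=1}^M\E_\xi\big[\phi(Wx_\nu(t))\,\phi(Wx_\nu(t))\T\big].
\]

\paragraph{High-Dimensional Asymptotics and an Exact Decomposition.} We let $N\to\infty$ with $\chi_p=P/N$ and $\chi_m=M/N$ fixed. Let $f_\nu$ and $Q_\nu$ be the mean and covariance of $\phi(Wx_\nu(t))$ over $\xi$, and let $\bar f_c$ be the average of $f_\nu$ over $I_c$. In place of a Gaussian surrogate we use the identities
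\begin{align}
U&=\frac1M\sum_\nu Q_\nu+\frac1M\sum_\nu f_\nu f_\nu\T=B+\sum_cb_c\bar f_c\bar f_c\T,\label{eq:split}\\
B&=\frac1M\sum_\nu Q_\nu+\frac1M\sum_c\sum_{\nu\in I_c}(f_\nu-\bar f_c)(f_\nu-\bar f_c)\T.\label{eq:B}
\end{align}

\section{Characterization of the Feature Spectrum}

We first consider the isolated eigenvalues of $U$ at large $t$, and then its whole spectrum at fixed $t$. Throughout, $u$ and $u'$ are independent standard normal variables.

\subsection{Class Inference at Large Diffusion Time}

In \cite{source}, a class is inferable once its rank-one term pushes an eigenvalue out of the bulk. Put $\gamma=\E[u\phi(u)]$ and $\widetilde\beta=\E[\phi(u)^2]$. We will see that at large times the bulk ends at
\[
\lambda_+=\widetilde\beta-\gamma^2+\gamma^2(1+\sqrt{\chi_p})^2 .
\]
Say that an eigenvalue \emph{detaches at $t_*$} if the following holds along all sequences of times $t\ge\log\log N$. If $t\ge t_*$, it tends to $\lambda_+$ in probability. If $t\le t_*-\varepsilon$ for a fixed $\varepsilon>0$, it exceeds $\lambda_+$ by a positive constant with probability tending to one.

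\begin{result}[Inference Times]\label{res:times}
Let $\phi$ be odd and Lipschitz with $\gamma\ne0$, for example $\phi=\tanh$. Suppose that $b_c\|m_c\|^2\ge N^\delta$ for all $c$ and some $\delta>0$.
\begin{itemize}
\item \textup{\textbf{Each class:}} The top eigenvalue of $B+b_c\bar f_c\bar f_c\T$ detaches at
\[
t_I^{(c)}=\tfrac12\log\big(\sqrt{\chi_p}\;b_c\|m_c\|^2\big).
\]
\item \textup{\textbf{All classes together:}} Label the classes by decreasing $b_c\|m_c\|^2$, and suppose that the Gram matrix of the vectors $m_c/\|m_c\|$ has least eigenvalue bounded away from zero. Then the $c$-th largest eigenvalue of $U$ detaches at $t_I^{(c)}+O(1)$, and exactly at $t_I^{(c)}$ if the centroids are orthogonal.
\end{itemize}
In particular, let $\|m_c\|^2\asymp N$. Weak imbalance, $b_c\asymp1$, gives $t_I^{(c)}=\frac12\log N+O(1)$. Strong imbalance, $b_c\asymp N^{-a_c}$ with $0<a_c<1$, gives $t_I^{(c)}=\frac{1-a_c}2\log N+O(1)$.
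\end{result}

The proof is in Appendix~\ref{app:large}. The statement also covers the subextensive centroids $\|m_c\|^2\asymp N^{1-a_c}$ discussed in \cite{source}. Some symmetry of $\phi$ is needed, as it is there: if $\E\phi(u)\neq0$, the mean of the features produces an outlier at all large times.

\subsection{The Spectral Equations at Fixed Diffusion Time}

Suppose that $m_c\cdot m_{c'}/N\to r_{cc'}$, where the matrix $r$ may be singular or zero. Neuron $p$ sees the centroids through $\mu^{(p)}=(w_p\cdot m_c)_{c\le C}$, whose limiting law is that of $\mu\sim\mathcal N(0,r)$. For given $\mu$, set
\[
F_c=\phi\big(e^{-t}(\mu_c+\sigma_cu)+\sqrt{\Delta_t}\,u'\big),\qquad \theta_c=\Delta_te^{2t}/\sigma_c^2,
\]
and define three functions of $\mu$ by averaging over $u,u'$:
\[
\gamma_c=\E[uF_c],\qquad h_c^2=\Var\big(\E[F_c\mid u]\big)-\gamma_c^2,\qquad \varsigma_c=\E\Var(F_c\mid u)-\theta_c\gamma_c^2 .
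\]
These are the coefficients of \cite{source}. Since $F_c$ depends only on $u+\sqrt{\theta_c}\,u'$, we have $\E[u'F_c]=\sqrt{\theta_c}\,\gamma_c$. Hence $h_c^2,\varsigma_c\ge0$ by Cauchy--Schwarz. Write $\bm\gamma=(\gamma_c)_{c\le C}$.

The unknowns are a $C\times C$ matrix $K$ and two vectors $H,\kappa$ of length $C$. With the abbreviations
\begin{gather}
L=\diag(\kappa_c+b_c\theta_c),\qquad \Omega=(I+\chi_pKL)^{-1}K,\label{eq:Om}\\
q(\mu)=\Big[\sum_c(b_c\varsigma_c+\kappa_ch_c^2)+\bm\gamma\T(L^{-1}+\chi_pK)^{-1}\bm\gamma-z\Big]^{-1},\notag
\end{gather}
the spectral equations read
\begin{gather}
\frac{b_c}{\kappa_c}=1+\frac{\chi_p}{\chi_m}(\Omega_{cc}+H_c),\label{eq:kappa}\\
K=\E_\mu[q\,\bm\gamma\bm\gamma\T],\qquad H_c=\E_\mu[q\,h_c^2],\qquad g=\E_\mu[q].\label{eq:KH}
\end{gather}

\begin{result}[Spectral Equations]\label{res:spec}
Fix $t>0$ and let the weights $b_c$ tend to positive limits, again written $b_c$. Let $\phi\in L^2(\mathcal N(0,v))$ for some $v>\max_c(\Gamma_c^2+e^{-2t}r_{cc})$.
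\begin{itemize}
\item \textup{\textbf{Solution:}} For each $z<0$, Eqs.~\eqref{eq:Om}--\eqref{eq:KH} have exactly one solution with $K\succeq0$, $H\ge0$, $\kappa>0$. It extends analytically to a solution on $\mathbb C\setminus[0,\infty)$.
\item \textup{\textbf{Spectrum:}} The empirical eigenvalue distribution of $U$ converges weakly, in probability, to the probability measure $\rho$ with $\int(\lambda-z)^{-1}\rho(d\lambda)=g(z)$.
\end{itemize}
\end{result}

Appendix~\ref{app:spec} gives the proof for Lipschitz $\phi$. Averaging over the samples yields \eqref{eq:kappa}, and averaging over the columns of $W$ yields \eqref{eq:Om} and \eqref{eq:KH}. That appendix also checks that these are the equations of \cite{source}. Appendix~\ref{app:act} passes to general $\phi$ by approximation.

\section{Conclusions}

Both analytical conclusions of \cite{source} hold for the nonlinear matrix $U$, and both follow from the split \eqref{eq:split}. At large times the first term of the split is a shifted Wishart matrix, and the second is close to a matrix of rank at most $C$. At fixed time, each sample and each column of $W$ is a perturbation of bounded rank, so one lemma handles both.

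Results 2--4 of \cite{source}, on the order in which classes are learned, are observations drawn from computed learning curves and experiments. We make no claim about them. At fixed $t$ we identify the limiting distribution, as \cite{source} does, and do not study individual extreme eigenvalues.

\appendix
\bigskip\noindent{\LARGE\bfseries Appendices}

\section{Notation and standard facts}\label{app:not}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\lambda_j$ for the $j$-th largest eigenvalue and $\preceq$ for the semidefinite order. Scalars added to matrices are multiples of the identity. For random quantities, $O$ and $o$ are meant in probability. We use three standard facts.
\begin{enumerate}
\item \emph{Gaussian Poincar\'e and concentration inequalities} \cite{BLM}. For a standard Gaussian vector $\zeta$, $\Var f(\zeta)\le\E\|\nabla f(\zeta)\|^2$. So an $\ell$-Lipschitz vector function of $\zeta$ has covariance $\preceq\ell^2$. An $\ell$-Lipschitz scalar function deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2\ell^2}$.
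\item \emph{Efron--Stein inequality} \cite{BLM}. If $f$ is a function of independent variables and $f_i$ does not depend on the $i$-th, then $\Var f\le\sum_i\E(f-f_i)^2$.
\item \emph{White Wishart matrices} \cite{MP,Geman}. For fixed $j$, $\lambda_j(WW\T)\to y_+=(1+\sqrt{\chi_p})^2$. If $0<\vartheta<\sqrt{\chi_p}$ and $y=1+\chi_p+\vartheta+\chi_p/\vartheta$, then $\frac1N\Tr W\T(y-WW\T)^{-1}W\to\vartheta$. Note that $y\downarrow y_+$ as $\vartheta\uparrow\sqrt{\chi_p}$.
\end{enumerate}
Call $W$ \emph{good} if $\|W\|\le2+\sqrt{\chi_p}$ and $\max_{p,p'}|w_p\cdot w_{p'}-\delta_{pp'}|\le N^{-1/3}$. This has probability tending to one, by Fact 3, Bernstein's inequality and a union bound. Put $y_\nu=f_\nu-\E[f_\nu\mid W]$. For good $W$ and Lipschitz $\phi$, this is a centered $O(e^{-t})$-Lipschitz function of the standard Gaussian vector $(x_\nu-m_c)/\sigma_c$.

\section{Further related works}\label{app:rel}

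\textbf{Spectra of score models.} The spectral equations and the scaling of the inference times are due to \cite{source}. The time $\frac12\log N$ is the speciation time of \cite{BBBM}. For one centered class, \cite{GVM} combines Gaussian equivalence with linear pencils, and \cite{BUBM} combines it with replicas. Manifold data are treated in \cite{GM} by repeated use of a known deterministic equivalent, and lazy training is analyzed in \cite{LV}. We know of no earlier proof for the mixture model.

\textbf{Averaging in stages.} Removing one random matrix at a time is the method of \cite{HCD}. The closest rigorous work is \cite{Dandi}, on features after one gradient step. It too has neuron-dependent Hermite coefficients, and averages first over data and then over weights. It needs an extended resolvent and a finitely supported spike, and does not cover $U$. Our argument is short for three reasons. A column of $W$ is treated as one $P\times C$ block, so both stages are the same lemma. The coefficients in that lemma come from the true resolvent, so neither stage solves an equation. Finally, all estimates are made at $z<0$, where compactness and monotonicity replace a stability analysis.

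\textbf{Origin of the ingredients.} Lemma~\ref{lem:cov} is the usual linearization of a kernel matrix \cite{EK}, which \cite{GVM,BUBM,source} use through Mehler's formula. Lemma~\ref{lem:loo} is a block form of the classical leave-one-out argument \cite{MP,SB,BZ,Yaskov}; see \cite{LLC} for Lipschitz features and \cite{BGC} for mixtures. The uniqueness proof is a matrix version of the scaling argument of \cite{Yates}, used for deterministic equivalents in \cite{HCD}. The threshold in Result~\ref{res:times} is a transition of the type found in \cite{BBP}. We locate it by the finite-dimensional reduction of \cite{BGN}; see \cite{WWF} for spikes in other nonlinear models.

\section{The covariance of the features}

\begin{lemma}\label{lem:cov}
Let $W$ be good, $\zeta\sim\mathcal N(0,I_N)$, and let $\psi_1,\dots,\psi_P$ be $O(1)$-Lipschitz. Put $d_p=\E[u\psi_p(u)]$ and $v_p=\Var\psi_p(u)-d_p^2$. Then
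\[
\Cov\big((\psi_p(w_p\cdot\zeta))_{p\le P}\big)=\diag(d)\,WW\T\diag(d)+\diag(v)+E,\qquad \|E\|_F=o(\sqrt P).
\]
If moreover $\max_p|\E[(u^2-1)\psi_p(u)]|=o(1)$, then $\|E\|=o(1)$.
\end{lemma}

\begin{proof}
Replacing $w_p$ by $w_p/\|w_p\|$ and $\psi_p$ by $\psi_p(\|w_p\|\,\cdot)$ preserves the left side, and changes $W$, $\diag(d)$, $\diag(v)$ by $o(1)$ in norm. So assume that the rows are unit vectors. If $\psi_{p,j}$ are the orthonormal Hermite coefficients of $\psi_p$, the covariance has entries $\sum_{j\ge1}\psi_{p,j}\psi_{p',j}(w_p\cdot w_{p'})^j$. Hence $E_{pp}=0$, and for $p\ne p'$ the entry $E_{pp'}$ is $O((w_p\cdot w_{p'})^2)$. Under the extra hypothesis it is $o((w_p\cdot w_{p'})^2)$. Now $\sum_{p'}(w_p\cdot w_{p'})^2=\|Ww_p\|^2=O(1)$. So the entries of $E$ are $o(1)$ and its absolute row sums are $O(1)$, which gives $\|E\|_F^2=o(P)$. Under the extra hypothesis the row sums are $o(1)$, and they bound $\|E\|$.
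\end{proof}

\section{The matrix $U$ at large $t$: proof of Result~\ref{res:times}}\label{app:large}

Given the data, $w_p\cdot x_\nu$ and $w_p\cdot m_c$ are centered Gaussians of variance $O(1)$, so the largest of them in absolute value is $O(\sqrt{\log N})$. Since $e^{-t}\le1/\log N$, all the $e^{-t}w_p\cdot x_\nu$ and $e^{-t}w_p\cdot m_c$ are uniformly $o(1)$.

\paragraph{The bulk.} The matrix $Q_\nu$ is the covariance in Lemma~\ref{lem:cov} for $\psi_p(u)=\phi(e^{-t}w_p\cdot x_\nu+\sqrt{\Delta_t}\,u)$. These functions are uniformly $o(1)$-close in Gaussian $L^2$ to the odd function $\phi$. So $Q_\nu=\widetilde\beta-\gamma^2+\gamma^2WW\T+o(1)$ in norm, uniformly in $\nu$.

The second term of \eqref{eq:B} is $\preceq YY\T/M$, where $Y$ has columns $y_\nu$. Given $W$ and unit vectors $e,e'$, the number $e\T Ye'$ is a centered $O(e^{-t})$-Lipschitz function of a standard Gaussian vector. Fact 1 and a union bound over $\frac14$-nets, with at most $9^{P+M}$ pairs $(e,e')$, give $\|Y\|=O(e^{-t}\sqrt N)$. Therefore
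\begin{equation}\label{eq:bulk}
\|B-(\widetilde\beta-\gamma^2+\gamma^2WW\T)\|=o(1).
\end{equation}

\paragraph{The class means.} The function $\Psi(a,\sigma)=\E\phi(a+\sigma u)$ vanishes at $a=0$. Its derivative $\partial_a\Psi=\sigma^{-1}\E[u\phi(a+\sigma u)]$ is continuous and equals $\gamma$ at $(0,1)$. So the $p$-th entry of $\E[\bar f_c\mid W]$ is
\[
\Psi(e^{-t}w_p\cdot m_c,\Gamma_c\|w_p\|)=(\gamma+o(1))\,e^{-t}w_p\cdot m_c .
\]
By Fact 1, the mean squared distance of $\bar f_c$ from this vector is $O(e^{-2t}P/(b_cM))$. This is $o(e^{-2t}\|m_c\|^2)$, because $b_c\|m_c\|^2\to\infty$. Therefore
\begin{equation}\label{eq:means}
\|\bar f_c-\gamma e^{-t}Wm_c\|=o(e^{-t}\|m_c\|).
\end{equation}

\paragraph{Counting the outliers.} Let $S$ be a single class for the first part of the result, and the set of all classes for the second. Let $A$ have columns $\sqrt{b_c}\,\bar f_c$, $c\in S$, and put $\Lambda=(\sqrt{b_cb_{c'}}\,m_c\cdot m_{c'})_{c,c'\in S}$. In both cases $\Lambda$ lies between two positive constant multiples of its diagonal.

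Fix $\vartheta$ and $y$ as in Fact 3, and let $x=\widetilde\beta-\gamma^2+\gamma^2y>\lambda_+$. By \eqref{eq:bulk}, $x-B\succ0$ with probability tending to one. The two Schur complements of $\left(\begin{smallmatrix}x-B&A\\A\T&I\end{smallmatrix}\right)$ then have equally many negative eigenvalues. That is, for $j\le|S|$,
\begin{equation}\label{eq:schur}
\lambda_j(B+AA\T)>x\iff\lambda_j\big(A\T(x-B)^{-1}A\big)>1 .
\end{equation}
The matrix $W\T(y-WW\T)^{-1}W$ has norm $O(1)$ and a rotation-invariant law. Its quadratic form at a fixed unit vector is therefore within $o(1)$ of its normalized trace, which tends to $\vartheta$. By polarization, \eqref{eq:bulk} and \eqref{eq:means},
\[
\big(A\T(x-B)^{-1}A\big)_{cc'}=e^{-2t}\big(\vartheta\Lambda_{cc'}+o(\sqrt{\Lambda_{cc}\Lambda_{c'c'}})\big).
\]
As $\Lambda$ is comparable to its diagonal, this matrix lies between $(1\pm o(1))\vartheta e^{-2t}\Lambda$. The error is relative, so a diverging majority spike does not hide a minority one. With $t_j=\frac12\log(\sqrt{\chi_p}\,\lambda_j(\Lambda))$, condition \eqref{eq:schur} becomes
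\[
(1+o(1))\,\frac{\vartheta}{\sqrt{\chi_p}}\,e^{2(t_j-t)}>1 .
\]
If $t\le t_j-\varepsilon$, it holds for $\vartheta=e^{-\varepsilon}\sqrt{\chi_p}$. If $t\ge t_j$, it fails for every $\vartheta<\sqrt{\chi_p}$, hence for every $x>\lambda_+$, while $\lambda_j(B+AA\T)\ge\lambda_j(B)\to\lambda_+$. So the $j$-th eigenvalue detaches at $t_j$. Finally, $\lambda_j(\Lambda)$ is within constant factors of the $j$-th largest of the $b_c\|m_c\|^2$, $c\in S$, and equals it when $\Lambda$ is diagonal. \qed

\section{Spectral equations of $U$: proof of Result~\ref{res:spec}}\label{app:spec}

Here $\phi$ is Lipschitz, so $\gamma_c,h_c^2,\varsigma_c$ are bounded continuous functions of $\mu$. We fix $z=-s<0$ until the last step.

\subsection{Leaving one block out}

\begin{lemma}\label{lem:loo}
Fix $k$, and let $n\asymp P$. Let $Y_1,\dots,Y_n$ be independent centered $P\times k$ matrices, each an $O(1)$-Lipschitz function of a standard Gaussian vector. For deterministic $D\succeq0$, put
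\begin{gather*}
G=\Big(s+D+\frac1n\sum_iY_iY_i\T\Big)^{-1},\qquad \bar G=\E G,\\
J_i=\Big(I+\frac1n\E[Y_i\T\bar GY_i]\Big)^{-1},\qquad R=\Big(s+D+\frac1n\sum_i\E[Y_iJ_iY_i\T]\Big)^{-1}.
\end{gather*}
Then, for deterministic $A$ with $\|A\|=O(1)$, and up to errors $O(P^{-1/2})$ in $L^2$,
\[
\textup{(a)}\quad\tfrac1P\Tr AG=\tfrac1P\Tr A\bar G=\tfrac1P\Tr AR,\qquad\qquad\textup{(b)}\quad\tfrac1nY_i\T GY_i=I-J_i .
\]
\end{lemma}

\begin{proof}
Write $\simeq$ for equality up to such errors. Let $G_i$ be $G$ with $Y_i$ removed. The difference $G_i-G$ has rank at most $k$ and norm at most $1/s$. So Fact 2 gives $\frac1P\Tr AG_i\simeq\frac1P\Tr AG\simeq\frac1P\Tr A\bar G$.

For deterministic $X$ of norm $O(1)$, let $T_i(X)=\frac1n\E[Y_i\T XY_i]$. By Fact 1, each entry of $T_i(X)$ has the form $\frac1n\Tr X\Sigma$ with $\|\Sigma\|=O(1)$. Also by Fact 1, each entry of $Y_i\T XY_i$ has variance $O(\E\|Y_i\|_F^2)=O(P)$. Since $G_i$ is independent of $Y_i$, it follows that $\frac1nY_i\T G_iXY_i\simeq T_i(\bar GX)$. The Woodbury identity then gives
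\[
\tfrac1nY_i\T GXY_i=\big(I+\tfrac1nY_i\T G_iY_i\big)^{-1}\tfrac1nY_i\T G_iXY_i\simeq J_iT_i(\bar GX),
\]
because $V\mapsto(I+V)^{-1}$ is bounded and Lipschitz on $V\succeq0$. The choice $X=I$ is (b). For $X=AR$, the resolvent identity gives
\[
\Tr A(R-\bar G)=\E\Tr GX(G^{-1}-R^{-1})=\sum_i\E\Tr\big[\tfrac1nY_i\T GXY_i-J_iT_i(\bar GX)\big]=O(\sqrt P).\qedhere
\]
\end{proof}

\subsection{Computation of the resolvent}

For a function $f$ of $\mu$, let $\diag(f)$ be the diagonal matrix with entries $f(\mu^{(p)})$, and put $W_c=\diag(\gamma_c)W$. The \emph{statistics} of a $P\times P$ matrix $G$ are
\begin{align*}
g[G]&=\tfrac1P\Tr G,& K_{cc'}[G]&=\tfrac1P\Tr\diag(\gamma_c\gamma_{c'})G,\\
H_c[G]&=\tfrac1P\Tr\diag(h_c^2)G,& \Omega_{cc'}[G]&=\tfrac1P\Tr W_c\T GW_{c'} .
\end{align*}
We show that the statistics of $(U-z)^{-1}$ converge to $g,K,H,\Omega$.

Write $X\approx X'$ if $X-X'$ is a matrix of bounded rank plus one of Frobenius norm $o(\sqrt P)$. If $X,X'\succeq0$, the resolvent identity then gives $(X+s)^{-1}\approx(X'+s)^{-1}$. These resolvents have bounded norm, so their statistics differ by $o(1)$.

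\paragraph{Average over the data.} Condition on a good $W$, and let $\nu\in I_c$. The $p$-th entry of $f_\nu$ is $\psi_p(w_p\cdot\zeta)$, where $\zeta=(x_\nu-m_c)/\sigma_c$ and $\psi_p(u)=\E[F_c\mid u]+o(1)$ uniformly, with $\mu=\mu^{(p)}$. The $p$-th entry of $\phi(Wx_\nu(t))$ is $\phi(e^{-t}\mu_c^{(p)}+\Gamma_cw_p\cdot\zeta')$ for another standard Gaussian $\zeta'$. Lemma~\ref{lem:cov} gives the covariances of these two vectors:
\[
\Sigma_c:=\Cov f_\nu\approx W_cW_c\T+\diag(h_c^2),\qquad \Sigma_c+\E Q_\nu\approx(1+\theta_c)W_cW_c\T+\diag(h_c^2+\varsigma_c).
\]
The $Q_\nu$ are independent and have norm $O(1)$ by Fact 1, so $\E\|\frac1M\sum_\nu(Q_\nu-\E Q_\nu)\|_F^2=O(P/M)=O(1)$. Centering the $f_\nu$ in \eqref{eq:split} is a change of rank at most $2C$. Hence
\begin{equation}\label{eq:red}
U\approx D+\frac1M\sum_\nu y_\nu y_\nu\T,\qquad D=\sum_cb_c\big(\theta_cW_cW_c\T+\diag(\varsigma_c)\big).
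\end{equation}
Apply Lemma~\ref{lem:loo} with $k=1$ and $n=M$, and set $\kappa_c=b_cJ_\nu=b_c/(1+\frac1M\Tr\Sigma_c\bar G)$. By (a), this $\kappa$ and the statistics of $(U+s)^{-1}$ satisfy \eqref{eq:kappa} up to $o(1)$. Moreover $R=(s+D+\sum_c\kappa_c\Sigma_c)^{-1}$, so these statistics are within $o(1)$ of those of
\[
G_\kappa=\Big(s+\sum_c\diag(b_c\varsigma_c+\kappa_ch_c^2)+\sum_cL_{cc}W_cW_c\T\Big)^{-1}.
\]

\paragraph{Average over the random features.} Now let $W$ be random, and first take a deterministic $\kappa\in[0,1]^C$. By rotation invariance, assume that the centroids lie in the span of the first $C$ coordinates. Condition on the first $C$ columns of $W$, which fixes every $\mu^{(p)}$. Let $Z_j$ be the $P\times C$ matrix with entries $\sqrt N\,W_{pj}\gamma_c(\mu^{(p)})$. Then
\[
\sum_cL_{cc}W_cW_c\T=\frac1N\sum_jZ_jLZ_j\T,\qquad \Omega[G]=\frac1{NP}\sum_jZ_j\T GZ_j .
\]
The terms $j\le C$ have bounded rank in the first sum and size $O(1/N)$ in the second, so we drop them. The other $Z_j$ are independent centered Gaussian matrices. For deterministic $X$ and $V$ they satisfy
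\[
\E[Z_j\T XZ_j]=P\,K[X],\qquad \E[Z_jVZ_j\T]=\diag(\bm\gamma\T V\bm\gamma).
\]
Apply Lemma~\ref{lem:loo} with $k=C$, $n=N$, and $Y_j=Z_jL^{1/2}$ for $j>C$, $Y_j=0$ otherwise. With $K=K[\bar G]$, we find for $j>C$
\[
J_j=(I+\chi_pL^{1/2}KL^{1/2})^{-1},\qquad L^{1/2}J_jL^{1/2}=(L^{-1}+\chi_pK)^{-1},\qquad R=\diag(q)+o(1).
\]
Part (b), averaged over $j$, reads $\chi_pL^{1/2}\Omega[G]L^{1/2}=I-J_j+o(1)$. This is \eqref{eq:Om}. Part (a) is \eqref{eq:KH}, with $\E_\mu$ replaced by the average over the i.i.d.\ vectors $\mu^{(p)}$.

Since $L_{cc}\ge b_c\theta_c>0$, the right sides of \eqref{eq:Om} and \eqref{eq:KH} are Lipschitz in $(K,\kappa)$ on bounded sets with $K\succeq0$, uniformly in $\mu$. For good $W$, the statistics of $G_\kappa$ are $O(1)$-Lipschitz in $\kappa$. By a finite net, the law of large numbers for the $\mu^{(p)}$ and the estimates just obtained therefore hold uniformly in the parameters. So they hold for the random $\kappa$ of the previous step.

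In summary, $\kappa$ and the statistics of $(U+s)^{-1}$ satisfy \eqref{eq:Om}--\eqref{eq:KH} up to $o(1)$.

\paragraph{Uniqueness.} Let $(K,H,\kappa)$ and $(K',H',\kappa')$ be solutions with the stated signs. As $q,q'>0$, the matrices $K,K'$ have the same kernel, and $H_c,H_c'$ vanish together. So there is a least $\alpha\ge1$ with
\[
K'\preceq\alpha K,\qquad H'\le\alpha H,\qquad \kappa\le\alpha\kappa' .
\]
Then $L\preceq\alpha L'$. Inversion reverses the semidefinite order, and $\Omega=\lim_{\varepsilon\downarrow0}((K+\varepsilon)^{-1}+\chi_pL)^{-1}$. Hence $(L^{-1}+\chi_pK)^{-1}\preceq\alpha(L'^{-1}+\chi_pK')^{-1}$ and $\Omega'\preceq\alpha\Omega$, which give
\[
\frac1q-s\le\alpha\Big(\frac1{q'}-s\Big),\qquad \frac{b_c}{\kappa_c'}-1\le\alpha\Big(\frac{b_c}{\kappa_c}-1\Big).
\]
If $\alpha>1$, these force $q'<\alpha q$ pointwise and $\kappa<\alpha\kappa'$. By \eqref{eq:KH}, the inequalities for $K$ and $H$ are then strict too, away from the common kernel and the common zeros. This contradicts minimality. So $\alpha=1$, and by symmetry the solutions coincide.

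\paragraph{Existence and convergence.} With probability tending to one, the random triple $(K,H,\kappa)$ lies in a fixed compact subset of $\{K\succeq0,H\ge0,\kappa>0\}$. The error in the equations is continuous on this set, and is $o(1)$ at the random triple. So the equations have a solution there. By uniqueness, the triple converges to it in probability, and so do $g$ and $\Omega$.

\paragraph{Complex $z$.} The statistics of $(U-z)^{-1}$ are Stieltjes transforms of positive (for $K$ and $\Omega$, positive semidefinite) measures on $[0,\infty)$ of bounded mass. Convergence for all $z<0$ implies vague convergence of these measures, in probability, so the limits are transforms of the same kind. The limit $\rho$ has mass one, because $sg(-s)=\E_\mu[sq]\to1$ as $s\to\infty$.

It remains to continue the equations, with $\kappa$ defined by \eqref{eq:kappa}. For $\operatorname{Im}z>0$, the transform of a positive measure has positive imaginary part unless the measure is zero. So $\kappa$ is finite, $\operatorname{Im}\kappa\le0$, and $L$ is invertible with $\operatorname{Im}L^{-1}\succeq0$. If $(L^{-1}+\chi_pK)e=0$, then $\operatorname{Im}e^*Ke=0$, which forces $Ke=0$ and so $e=0$. Thus $(L^{-1}+\chi_pK)^{-1}$ exists and has imaginary part $\preceq0$, whence $|q|\le1/\operatorname{Im}z$. The lower half-plane is symmetric. For $\operatorname{Re}z<0$, real parts give $|q|\le1/|\operatorname{Re}z|$ in the same way. Both sides of \eqref{eq:Om}--\eqref{eq:KH} are therefore analytic on $\mathbb C\setminus[0,\infty)$, and they agree by the identity theorem. \qed

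\subsection{Extensive and subextensive centroids}

In \cite[App.~H.2]{source}, our $K,H,\Omega$ are called $g^{(\gamma)},g^{(h)},g^{(\Omega)}$, and $K$ is taken to be invertible. Eliminating the conjugate variables there gives $\Omega=(K^{-1}+\chi_pL)^{-1}$, which is \eqref{eq:Om}. The denominator $\mathcal D-z-\mathcal R$ there equals $1/q$, because by Woodbury's identity
\[
\chi_p^{-1}(K^{-1}-K^{-1}\Omega K^{-1})=(L^{-1}+\chi_pK)^{-1}.
\]
So the two systems are the same.

Our form does not invert $K$, so we may simply set $r=0$. Then $q=g$, $K=g\bm\gamma\bm\gamma\T$ and $H_c=gh_c^2$. The Sherman--Morrison formula gives $\Omega=g_\Omega\bm\gamma\bm\gamma\T$, with
\[
\frac1{g_\Omega}=\frac1g+\chi_p\sum_c(\kappa_c+b_c\theta_c)\gamma_c^2,\qquad
\Big(1-\frac1{\chi_p}\Big)\frac1g=-\frac{g_\Omega}{\chi_pg^2}+\sum_c(b_c\varsigma_c+\kappa_ch_c^2)-z,
\]
and $b_c/\kappa_c=1+\frac{\chi_p}{\chi_m}(\gamma_c^2g_\Omega+h_c^2g)$. These are the equations of \cite[App.~H.3]{source}, from which the generalization and memorization windows are computed.

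Up to bounded rank, the Gaussian surrogate of \cite{source} is the right side of \eqref{eq:red} with Gaussian $y_\nu$ of covariance $W_cW_c\T+\diag(h_c^2)$. The proof applies to it unchanged, so it has the same limiting spectrum as $U$.

\section{General activation functions}\label{app:act}

Let $\phi$ be as in Result~\ref{res:spec}. Choose Lipschitz $\phi_n\to\phi$ in the norm $\|\cdot\|_v$ of $L^2(\mathcal N(0,v))$, and let $U_n$ be the corresponding matrices. Given a good $W$, the density of $w_p\cdot x_\nu(t)$ is at most twice that of $\mathcal N(e^{-t}\mu_c^{(p)},\Gamma_c^2(1+N^{-1/3}))$ for large $N$. Averaged over $\mu^{(p)}_c$, the latter is $O(1)$ times the density of $\mathcal N(0,v)$. The trace norm satisfies $\|aa\T-bb\T\|_1\le\|a-b\|(\|a\|+\|b\|)$, so Cauchy--Schwarz gives
\[
\tfrac1P\E\big[\mathbf 1_{W\text{ good}}\|U-U_n\|_1\big]=O(\|\phi-\phi_n\|_v),
\]
uniformly in large $N$. The same bound, divided by $s^2$, controls the difference of the Stieltjes transforms at $-s$.

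As $n\to\infty$, the functions $\gamma_c\gamma_{c'},h_c^2,\varsigma_c$ of $\phi_n$ converge in $L^1(\mathcal N(0,r))$ to those of $\phi$. The solutions for $\phi_n$ stay in a compact set with $\kappa>0$, because $q\le1/s$ and $\Omega\preceq K$. By dominated convergence, every limit point solves the equations for $\phi$. The uniqueness proof did not use bounded coefficients, so the solutions converge. Hence $\frac1P\Tr(U+s)^{-1}\to g(-s)$ in probability. The same two bounds keep the masses of the measures behind $g,K,H,\Omega$ bounded in $n$. The limits are thus again Stieltjes transforms, and the passage to complex $z$ is unchanged. \qed

\end{document}
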